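\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}
\newcommand{\Feas}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Planning-ahead SMO with an Optimal Iteration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glasmachers' planning-ahead algorithm (PA-SMO) changes the step size of
sequential minimal optimization (SMO). Its convergence theorem requires a
modified working set selection and gives no rate. We present a planning-ahead
step size rule that works with the standard selection rules. With maximal
violating pairs, or any pairs of at least the same gain, it meets the usual
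stopping condition after a number of iterations whose bound does not involve
the number of examples. The bound is optimal among all methods that change two
variables per iteration, up to a logarithm that matters only for small $C$. We
also show that planning without any protection can cycle forever, and that the
iterates of the original PA-SMO converge linearly even for indefinite kernels.
\end{abstract}

\section{Introduction}

Consider $\ell$ training examples with labels $y_n\in\{\pm1\}$, both of which
occur. Let $K$ be their kernel Gram matrix and let $C>0$. The support vector
machine (SVM) for these data is obtained from the problem
\begin{equation}\label{eq:QP}
\begin{aligned}
 \text{maximize}\quad & f(\alpha)=y^T\alpha-\tfrac12\alpha^TK\alpha\\
 \text{s.t.}\quad & \textstyle\sum_n\alpha_n=0
   \quad\text{and}\quad L_n\le\alpha_n\le U_n\quad(1\le n\le\ell),
\end{aligned}
\end{equation}
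where $L_n=\min\{0,y_nC\}$ and $U_n=\max\{0,y_nC\}$. We write $\Feas$ for the
feasible set, $f^*$ for the optimal value, and $\Delta(\alpha)=f^*-f(\alpha)$.
Unless stated otherwise, $K$ is positive semi-definite. On $\Feas$ we have
$y^T\alpha=\|\alpha\|_1$. Hence $f^*\le Cs$ if some solution has $s$ support
vectors.

Glasmachers~\cite{glasmachers:2013} proposed to choose the length of an SMO
step with the next step in mind. His main theorem states that the resulting
PA-SMO algorithm, run at accuracy $\eps=0$, either stops at a solution or
satisfies $f(\alpha^{(t)})\to f^*$. To prove it he also had to change the
working set selection. We improve on this result as follows.

Our main result, Theorem~\ref{thm:main}, concerns a variant that changes only
the step sizes. Let $\sigma$ bound the squared diameter of the data in feature
space. With maximal violating pairs, or pairs of at least the same gain, the
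variant stops at accuracy $\eps$ after
\begin{equation}\label{eq:headline}
 \Order\Big(\frac{\sigma f^*}{\eps}+\frac{f^*}{C}\log\frac4\eps\Big)
\end{equation}
iterations, each taking $\Order(\ell)$ operations. It also converges linearly,
with no factor $\ell$ in the rate. For pure second order selection the bounds
are multiplied by the aspect ratio of the data. Theorem~\ref{thm:lower} gives
lower bounds matching~\eqref{eq:headline} up to the logarithm.

Two further results concern the algorithms of~\cite{glasmachers:2013}
themselves. The convergence of the simple algorithm, which plans ahead but
leaves the selection alone, was left open there. Theorem~\ref{thm:cycle} shows
that it can fail. Theorem~\ref{thm:indefinite} removes positive
semi-definiteness from the convergence theorem for PA-SMO and strengthens its
conclusion to linear convergence of the iterates.

\section{State of the Art}\label{sec:art}

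Our notation largely follows~\cite{glasmachers:2013}. Let
$\Iup(\alpha)=\{n\mid\alpha_n<U_n\}$ and
$\Idown(\alpha)=\{n\mid\alpha_n>L_n\}$. The set $\B(\alpha)$ consists of the
working sets $B=(i,j)\in\Iup(\alpha)\times\Idown(\alpha)$ with $i\ne j$. The
direction, slope and curvature of a pair $B$ are
\[
 v_B=e_i-e_j,\qquad l_B=l_B(\alpha)=v_B^T\nabla f(\alpha),\qquad
 Q_B=v_B^TKv_B .
\]
Let $\sigma_1$ be the largest and $\sigma_2$ the smallest positive curvature of
any pair. The gap $\psi(\alpha)=\max\{l_B\mid B\in\B(\alpha)\}$ is non-positive
exactly at the Karush-Kuhn-Tucker (KKT) points. All algorithms below stop when
$\psi(\alpha)\le\eps$.

An iteration of SMO~\cite{platt:99} selects $B\in\B(\alpha)$ with $l_B>0$ and
adds $\mu v_B$ to $\alpha$, where
\begin{equation}\label{eq:smo}
 \mu=\min\{l_B/Q_B,\ U_i-\alpha_i,\ \alpha_j-L_j\}
\end{equation}
and $l_B/0=\infty$. The step is \emph{free} if $\mu$ equals the Newton step
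$l_B/Q_B$, and \emph{clipped} otherwise. Its gain is
\begin{equation}\label{eq:gain}
 g_B=\mu l_B-\tfrac12\mu^2Q_B\ \ge\ \tfrac12\mu l_B .
\end{equation}
For a free step this equals $\tilde g_B=l_B^2/(2Q_B)$. If $Q_B=0$ then
$Kv_B=0$, so a positive slope equals $y_i-y_j=2$. We consider three kinds of
selection.
\begin{itemize}
\item[(W1)] A maximal violating pair, that is, $l_B=\psi(\alpha)$.
\item[(W2)] The second order rule of LIBSVM~\cite{fan:2005}. The index $i$ has
 the largest gradient component in $\Iup(\alpha)$, and $j$ maximizes
 $\tilde g_{(i,j)}$ among the allowed partners with positive slope.
\item[(W3)] Any pair whose gain $g_B$ is at least that of a maximal violating
 pair.
\end{itemize}
One obtains (W3) by using $g$ in place of $\tilde g$ in (W2), as one branch of
PA-SMO does. Another instance is the better of the pairs (W1) and (W2). This
adds only constant time to (W2), because the stopping test already finds the
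pair (W1).

\paragraph{Planning ahead.}
Suppose that the last iteration was a free SMO step on $B'$ and that $B$ is
selected now. The plan of~\cite{glasmachers:2013} is to step along $v_B$ and
then along $v_{B'}$ again, with the jointly optimal sizes
\begin{equation}\label{eq:plan}
 \begin{pmatrix}\mu\\ \mu'\end{pmatrix}
 =Q^{-1}\begin{pmatrix}l_B\\ l_{B'}\end{pmatrix},\qquad
 Q=\begin{pmatrix}Q_B&Q_{BB'}\\ Q_{BB'}&Q_{B'}\end{pmatrix},\quad
 Q_{BB'}=v_B^TKv_{B'} .
\end{equation}
We call the plan \emph{admissible} if $Q$ is positive definite and both steps
end strictly inside their feasible intervals. After an exact free step we have
$l_{B'}=0$ and therefore
\begin{equation}\label{eq:overshoot}
 \mu=\frac{l_B}{Q_B-Q_{BB'}^2/Q_{B'}}\ \ge\ \frac{l_B}{Q_B} .
\end{equation}
This \emph{planning step} lowers $f$ if it exceeds twice the Newton step.

The \emph{simple algorithm} \cite[Algorithms 2 and 4]{glasmachers:2013} always
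uses (W2) and takes the planning step whenever the plan is admissible. PA-SMO
differs from it in the iteration after a planning step.\footnote{We follow the
text and Lemma~3 of~\cite{glasmachers:2013}. In the pseudo-code printed there,
the first condition of the selection is negated.} There it offers $B'$,
oriented uphill, as an extra candidate. If $\mu>(1+\eta)l_B/Q_B$ for a fixed
$\eta\in(0,1)$, it also ranks the candidates by $g$. So either the planning
step alone gains $(1-\eta^2)\tilde g_B$, or the second step gains at least what
was planned. In both cases
\begin{equation}\label{eq:double}
 \text{the two steps together gain at least }\zeta\,\tilde g_B,
 \qquad \zeta:=1-\eta^2 .
\end{equation}

\paragraph{Known rates.}
Eventual linear convergence for positive definite, non-degenerate problems is
known for SMO~\cite{chen:2006} and for conjugate SMO~\cite{torres:2021}. List
and Simon~\cite{list:2009} treat (W1) and (W2) globally. They reach objective
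accuracy $\eps'$ in $\Order(1/\eps')$ iterations, and in
$\Order(\log(1/\eps'))$ iterations for strictly concave $f$, with constants
that grow with $\ell$. Selecting rate certifying pairs instead gives a bound
with leading term $\ell^2C^2\sigma/\eps'$~\cite{hush:2006,list:2007}.

The obstacle to better bounds is that a clipped step can be arbitrarily short.
Ramesh et al.~\cite{ramesh:2023} note this for (W1) and (W2). They prove a
dimension-independent linear rate for a rule that may move many variables at
once, while their rate for two variables loses a factor $\ell$. Related
Frank-Wolfe methods deal with short steps by changing the choice of
directions~\cite{tsuji:2022,gupta:2026}. Bounds free of $\ell$ are known for
Frank-Wolfe steps on SVM variants without upper bounds on the
variables~\cite{clarkson:2010,gaertner:2009}. Accelerated coordinate methods
such as~\cite{hanzely:2020} depend more favorably on the conditioning, but they
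are not of SMO type and their bounds grow with $\ell$.

\section{Behavior of the Simple Algorithm}\label{sec:cycle}

We first show that planning needs some form of protection.

\begin{theorem}\label{thm:cycle}
There are an instance of~\eqref{eq:QP} with positive definite $K$ and a
feasible starting point from which the simple algorithm with $\eps=0$ runs
forever through a cycle of $24$ non-optimal points. No selection is tied and no
step touches the box.
\end{theorem}

\begin{proof}
We construct a cycle of coordinate steps, make (W2) choose these coordinates,
and then turn the result into an SVM problem.

\emph{The cycle.} Name the coordinates of $\xi\in\R^{12}$ by $a_k$ and $b_k$,
$k\in\Z_6$. Let $r_k$ be the unit vectors of $\R^3$, indexed modulo $3$, and
put
\[
 \phi(a_k)=\big(2r_k-r_{k+1}-r_{k+2},\ 2(-1)^k\big),\qquad
 \phi(b_k)=\big(8r_k-8r_{k+1},\ 6(-1)^k\big).
\]
Take the Gram matrix of these twelve vectors, and add $2$ to the diagonal
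entries of the $a_k$ and $40$ to those of the $b_k$. The resulting matrix
$\Gamma$ is positive definite. We need the entries
\begin{gather*}
 \Gamma(a_k,a_{k+j})=12,\ -7\quad(j=0,1),\qquad
 \Gamma(b_k,b_{k+j})=204,\ -100,\ -28\quad(j=0,1,2),\\
 \Gamma(a_k,b_{k+j})=12,\ -36,\ 36,\ -12\quad(j=-2,-1,0,1).
\end{gather*}
Let $F(\xi)=-19\sum_k\xi(a_k)-8\sum_k\xi(b_k)-\frac12\xi^T\Gamma\xi$, and let
$D_c$ be its derivative with respect to the coordinate $c$. For each
$k\in\Z_6$ consider the following four steps between $0/1$ vectors.
\[
\begin{array}{l|c|l}
 \text{coordinates equal to }1&\text{step}&D_c\text{ before the step on }c\\
 \hline
 a_{k-1},b_{k-2},b_{k-1}&+a_k&-19-(-7+12-36)=12\\
 a_{k-1},a_k,b_{k-2},b_{k-1}&+b_k&-8-(-12+36-28-100)=96\\
 a_{k-1},a_k,b_{k-2},b_{k-1},b_k&-a_{k-1}&-19-(12-7-36+36-12)=-12\\
 a_k,b_{k-2},b_{k-1},b_k&-b_{k-2}&-8-(12+204-100-28)=-96
\end{array}
\]
The last step leads to the first row for $k+1$, so we have a cycle of length
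$24$. The $a$-steps are Newton steps. The entry of $\Gamma$ that couples a
$b$-step to the preceding $a$-step is $\pm36$, and $204-36^2/12=96$. Hence the
$b$-steps are the planning steps~\eqref{eq:overshoot}. After a step on $c$ we
have $|D_c|=0$ for an $a$-step and $|D_c|=108$ for a $b$-step.

\emph{Marking the coordinates.} Define the affine functions
\begin{align*}
 h_{a_k}(\xi)&=\xi(b_{k-1})-\xi(b_k)+\xi(b_{k+1})-\xi(b_{k+2})-\xi(b_{k+3})-1,\\
 h_{b_k}(\xi)&=\xi(a_{k-1})+\xi(a_k)-\xi(a_{k+1})+2\xi(a_{k+2})
               -\xi(a_{k+3})-\xi(a_{k+4})-2 .
\end{align*}
On the cycle, the non-zero $b$-coordinates form a cyclic interval of length two
or three. The function $h_{a_k}$ vanishes for $\{b_{k-2},b_{k-1}\}$ and
$\{b_{k-1},b_k,b_{k+1}\}$ and is at most $-1$ for the other ten intervals. The
non-zero $a$-coordinates form an interval of length one or two. The function
$h_{b_k}$ vanishes for $\{a_{k-1},a_k\}$ and $\{a_{k+2}\}$ and is at most $-1$
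for the other ten. Comparison with the table shows that, at each point of the
cycle, $h_c=0$ for the coordinate just moved and for the one to be moved next,
and $h_c\le-1$ for all others.

\emph{Working sets.} Give each coordinate $c$ two variables $u_c^+,u_c^-$. Put
$z_c=u_c^++u_c^-$ and $\xi(c)=\lambda_c(u_c^+-u_c^-)$, with $\lambda_c=10$ for
the $a_k$ and $\lambda_c=1$ for the $b_k$. On $\R^{24}$ define
\[
 \tilde F(u)=F(\xi)+\Lambda\sum_cz_ch_c(\xi)-\tfrac M2\|z\|_2^2 .
\]
We place the cycle in the subspace $z=0$. There
$\partial\tilde F/\partial u_c^\pm=\Lambda h_c\pm\lambda_cD_c$, and a step on
the two variables of $c$ changes only $\xi(c)$. Fix $\Lambda$ so large that, on
the cycle, all derivatives with $h_c\le-1$ are negative. Before an $a$-step,
the larger derivative of the coordinate to be moved is $120$, against $108$ for
the coordinate just moved. Before a $b$-step these values are $96$ and $0$. So
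the first index chosen by (W2) is unique, belongs to the correct coordinate,
and moves it in the correct direction.

On the cycle, neither the slopes nor the curvature between the two variables of
one coordinate depend on $M$. All other pairs have curvature $2M+\Order(1)$.
For large $M$, (W2) therefore takes the other variable of the same coordinate
as its second index. Moreover, $\tilde F$ is strictly concave for large $M$,
because $\Gamma$ is positive definite. Fix such an $M$. The end points of
Newton steps and planning steps do not depend on how the directions are scaled,
so the algorithm follows the cycle.

\emph{The SVM problem.} Let $P$ be the orthogonal projection of $\R^{24}$ onto
the vectors with sum zero, and let $u^*$ maximize $\tilde F$ on this subspace.
Put $K_0=-P(\nabla^2\tilde F)P$. For $N>2$ take $\ell=25$, $C=1$,
\[
 K=\begin{pmatrix}K_0&0\\0&N\end{pmatrix},\qquad y=(1,\dots,1,-1)^T,\qquad
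 \alpha^*=\tfrac1{12N}(1,\dots,1,-24)^T .
\]
The point $\alpha^*$ is feasible and lies strictly inside the box. For $u$ on
the cycle and $\alpha=\alpha^*+\nu(u-u^*,0)$ we get
\[
 \nabla f(\alpha)=(1,\dots,1)^T+\nu\,\big(P\nabla\tilde F(u),\,0\big).
\]
Among the first $24$ variables the curvatures are those of $\tilde F$, and the
slopes are multiplied by $\nu>0$. The last gradient component is the mean of
the others, so it is never the largest. As a second index it gives
$\tilde g=\Order(\nu^2/N)$, so for large $N$ it is never chosen. Now take $\nu$
so small that the $24$ points and the end points of all plans lie strictly
inside the box. Started at a first row of the table, the simple algorithm
cycles, and $\psi>0$ throughout. Finally, adding $1$ to every entry of $K$
makes it positive definite and changes neither the curvatures nor $f$ and
$\nabla f$ on $\Feas$.
\end{proof}

\section{Planning on a Grid}\label{sec:grid}

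A step can harm later steps in two ways. It may lose more than the next step
recovers, as in Section~\ref{sec:cycle}. It may also leave a variable very
close to a bound, so that a later step is clipped almost at once. We handle
both problems inside the step size rule.

\paragraph{Rounding.}
Fix $\sigma>0$ with $\sigma\ge\sigma_1$. For a Gaussian kernel we may take
$\sigma=2$. In general $4\max_nQ_{(1,n)}$ lies between $\sigma_1$ and
$4\sigma_1$ by the triangle inequality. We start from $\alpha=0$ with a
threshold $\tau=1$, and halve $\tau$ whenever $\psi(\alpha)\le\tau$. The grid
width is
\begin{equation}\label{eq:delta}
 \delta=\max\{C2^{-m}\mid m=0,1,2,\dots\text{ and }\sigma C2^{-m}\le\tau\},
 \quad\text{so that}\quad
 \frac1\delta\le\frac1C+\frac{2\sigma}\tau .
\end{equation}
Each step size $\mu$ is replaced by a nearest multiple $[\mu]_\delta$ of
$\delta$. The grids are nested and contain the bounds. Hence all iterates lie
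on the current grid, rounding preserves feasibility, and \emph{every allowed
direction has room for a step of size $\delta$}. We write
$S_\delta(\alpha,B)$ for the result of the rounded SMO step~\eqref{eq:smo}, and
call this step free if the unrounded step is free.

Halving a grid is the scaling idea of Edmonds and Karp~\cite{edmonds:1972}.
Garber and Meshi~\cite{garber:2016} use dyadic step sizes to keep pairwise
Frank-Wolfe steps feasible; see also~\cite{bashiri:2017}. Their directions are
differences of vertices. On a simplex these are SMO directions, but on $\Feas$
they generally involve many variables.

\paragraph{Checking the plan.}
We take a planning step tentatively, call the selection rule at the new point,
and compute the next SMO step. Both steps are kept if together they gain at
least $\zeta$ times what the ordinary step would have gained. Otherwise we take
the ordinary step. This is a two-step form of the watchdog
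technique~\cite{chamberlain:1982}. It puts no cap on the ratio of the planning
step to the Newton step. An accepted plan causes $\Order(1)$ extra work, and a
rejected one wastes at most the work of one iteration.

Algorithm~\ref{algo:grid} at the end of the paper combines the two rules. We
call one pass through its main loop a \emph{move}. A move consists of one or
two iterations, and $\tau$ is updated only at its start.

\section{Convergence of the Method}\label{sec:convergence}

We need two upper bounds on $\Delta$ in terms of the gap, and a lower bound on
the gain of a step.

\begin{lemma}\label{lem:relative}
If $\alpha\in\Feas$ and $\psi(\alpha)\le\gamma$ with $0\le\gamma\le2$, then
$\Delta(\alpha)\le3\gamma f^*$.
\end{lemma}

\begin{proof}
Let $\beta\in\Feas$. Matching the positive with the negative components writes
$\beta-\alpha$ as a non-negative combination of directions $v_B$,
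$B\in\B(\alpha)$, with coefficient sum $\frac12\|\beta-\alpha\|_1$. Therefore
\begin{equation}\label{eq:slope}
 \nabla f(\alpha)^T(\beta-\alpha)\le\tfrac\gamma2\,\|\beta-\alpha\|_1 .
\end{equation}
For $\beta=0$ this reads $\alpha^TK\alpha\le(1+\gamma/2)\|\alpha\|_1$. Hence
\[
 f^*\ge f(\alpha/2)=\tfrac12\|\alpha\|_1-\tfrac18\alpha^TK\alpha
 \ge\tfrac14\|\alpha\|_1 .
\]
At a solution $\alpha^*$ we may take $\gamma=0$, which gives
$f^*=f(\alpha^*)\ge\frac12\|\alpha^*\|_1$. Thus
$\|\alpha^*-\alpha\|_1\le6f^*$. Concavity and~\eqref{eq:slope} with
$\beta=\alpha^*$ prove the claim.
\end{proof}

The next lemma is a version of the error bound of Luo and
Tseng~\cite{luo:1992}. We derive it from Hoffman's
theorem~\cite{hoffman:1952}: for a solvable finite system of linear equations
and inequalities, the distance of any point to the solution set is at most a
constant times its largest constraint violation.

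\begin{lemma}\label{lem:error}
Let $K$ be any symmetric matrix. There are $\kappa>0$ and a finite set $V$ of
values of $f$ at KKT points such that
$\operatorname{dist}(f(\alpha),V)\le\kappa\,\psi(\alpha)^2$ for all
$\alpha\in\Feas$ with $\psi(\alpha)>0$. For positive semi-definite $K$ this
means
\begin{equation}\label{eq:kappa}
 \Delta(\alpha)\le\kappa\,\psi(\alpha)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $f^*$ into $V$. There are finitely many possibilities for the sets
$\Iup(\alpha)$ and $\Idown(\alpha)$, so we may fix them. Let $E$ be the face of
$\Feas$ on which the variables that are at a bound in $\alpha$ keep their
values, and let
\[
 E_0=\{\beta\in E\mid l_B(\beta)\le0\text{ for all }B\in\B(\alpha)\}.
\]
If $E_0$ is empty, the continuous function $\max_{B\in\B(\alpha)}l_B$ has a
positive minimum on $E$. The claim then holds for large $\kappa$, since $f$ is
bounded on $\Feas$.

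Otherwise let $\beta\in E_0$. It is a KKT point because
$\B(\beta)\subset\B(\alpha)$. The components of $\nabla f(\beta)$ agree on
$\Iup(\alpha)\cap\Idown(\alpha)$. For $\beta'\in E$ the vector $\beta'-\beta$
is supported on this set and has sum zero, so
\[
 f(\beta')-f(\beta)=-\tfrac12(\beta'-\beta)^TK(\beta'-\beta).
\]
If also $\beta'\in E_0$, exchanging the two points shows $f(\beta')=f(\beta)$.
Put this common value into $V$. Hoffman's theorem provides $\beta\in E_0$ with
$\|\alpha-\beta\|_2=\Order(\psi(\alpha))$, and the identity with
$\beta'=\alpha$ gives the bound. For concave $f$ all KKT points are optimal, so
$V=\{f^*\}$.
\end{proof}

Set $\rho=1$ for (W1) and (W3), and $\rho=\sqrt{\sigma_1/\sigma_2}$ for (W2).
If all curvatures vanish, set $\sigma_1=0$ and $\rho=1$.

\begin{lemma}\label{lem:gain}
At the start of every move of Algorithm~\ref{algo:grid}, the selected pair $B$
satisfies $f(S_\delta(\alpha,B))-f(\alpha)\ge\delta\tau/(3\rho)$.
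\end{lemma}

\begin{proof}
We have $\psi(\alpha)>\tau\ge\sigma\delta$. A clipped step is a positive
multiple of $\delta$, so rounding does not change it. Rounding moves a free
step by at most $\delta/2$ from the vertex of a parabola, which costs at most
$\sigma\delta^2/8\le\delta\tau/8$. Thus the claim holds whenever
$g_B\ge\delta\tau/2$.

A step of size $\delta$ on a maximal violating pair is feasible. It gains at
least $\delta\tau-\sigma\delta^2/2\ge\delta\tau/2$. This settles (W1) and (W3).

The candidates of (W2) include a maximal violating pair, so
$\tilde g_B\ge\psi(\alpha)^2/(2\sigma_1)$. If the step is free, then
$g_B\ge\tau^2/(2\sigma)\ge\delta\tau/2$. If it is clipped, it gains at least
$\delta l_B/2$ by~\eqref{eq:gain}. Here $l_B\ge\psi(\alpha)/\rho>\tau/\rho$ if
$Q_B>0$, and $l_B=2>\tau$ if $Q_B=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{algo:grid} with (W1), (W2) or (W3), and let $\kappa$ be any
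constant satisfying~\eqref{eq:kappa}.
\begin{enumerate}
\item For $0<\eps\le1$ it returns a point with $\psi(\alpha)\le\eps$ and
 $f(\alpha)\ge(1-3\eps)f^*$ after at most
 \[
  1+\frac{\rho}{\zeta}\cdot\min\left\{
   36f^*\Big(\frac{8\sigma}{\eps}+\frac1C\log_2\frac4\eps\Big),\ \
   48\kappa\Big(\sigma\log_2\frac4\eps+\frac1C\Big)\right\}
 \]
 iterations.
\item For $\eps=0$ it either stops at a solution, or the whole sequence of
 iterates converges R-linearly to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the moves made with one value of $\tau$ a phase. The first move of a phase
starts at a point with $\eps<\psi(\alpha)\le2\tau$. Indeed, either $\tau$ has
just been halved, or $\tau=1$, $\alpha=0$ and $\psi(0)=2$. By
Lemma~\ref{lem:relative} and~\eqref{eq:kappa}, this point satisfies
\[
 \Delta(\alpha)\le\min\{6\tau f^*,\ 4\kappa\tau^2\}.
\]
By Lemma~\ref{lem:gain} and the check of the plan, every completed move gains
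at least $\zeta\delta\tau/(3\rho)$. With~\eqref{eq:delta}, the number of
completed moves in the phase is therefore at most
\begin{equation}\label{eq:phase}
 \frac{\rho}{\zeta}\cdot\min\Big\{18f^*\Big(\frac1C+\frac{2\sigma}\tau\Big),\ \
 12\kappa\Big(\frac\tau C+2\sigma\Big)\Big\}.
\end{equation}

Let $\eps>0$. Only values $\tau=2^{-k}>\eps/2$ occur. There are at most
$\log_2(4/\eps)$ of them, their sum is at most $2$, and the sum of their
reciprocals is at most $4/\eps$. A completed move has at most two iterations,
and returning directly after a planning step adds one.
Summing~\eqref{eq:phase} gives the iteration bound. The bound on $f(\alpha)$ is
Lemma~\ref{lem:relative}.

Now let $\eps=0$ and suppose that the run is infinite. Let $\Delta_n$ be the
error at the start of move $n$. By~\eqref{eq:phase} the phases have bounded
length, and $\Delta_n\le4\kappa\tau^2$ throughout a phase. So $\Delta_n$ decays
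geometrically.

Next we bound the error after a planning step in move $n$. The end point of the
unrounded plan~\eqref{eq:plan} is feasible, so its gain
$\frac12(\mu,\mu')Q(\mu,\mu')^T$ is at most $\Delta_n$. Only finitely many
positive definite matrices $Q$ occur, hence $\mu^2=\Order(\Delta_n)$. The
rounded step satisfies $0<[\mu]_\delta\le2\mu$ and has positive slope, so it
loses at most $2\sigma\mu^2$. Thus every iterate $\beta$ of move $n$ has
$\Delta(\beta)=\Order(\Delta_n)$.

For a solution $\alpha^*$ we have
$(\beta-\alpha^*)^TK(\beta-\alpha^*)\le2\Delta(\beta)$. By the triangle
inequality, a step of move $n$ with $Q_B>0$ has size
$\Order(\sqrt{\Delta_n/\sigma_2})$. A step with $Q_B=0$ gains twice its size,
which is therefore $\Order(\Delta_n)$. The step sizes decay geometrically, so
the iterates converge R-linearly. Their limit has error zero.
\end{proof}

Let $\rho=1$ and $C\sigma\ge1$. Then the first bound is
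$\Order(\sigma f^*/\eps)$, and hence $\Order(sC\sigma/\eps)$. For fixed $C$,
$\sigma$ and $\eps$, training thus takes $\Order(\ell s)$ operations and kernel
evaluations. At the same relative accuracy, the leading term for rate
certifying pairs is larger by a factor of order $(\ell C/f^*)^2\ge(\ell/s)^2$.

The $1$-norm Polyak-{\L}ojasiewicz condition of~\cite{ramesh:2023} with
constant $\mu_1$ implies~\eqref{eq:kappa} with $\kappa=1/(8\mu_1)$,
by~\eqref{eq:slope}. So the second bound attains their dimension-independent
rate, up to a constant factor and the additive term $\Order(\kappa/C)$, with
the classical rule (W1) and only two variables per iteration.

\section{Lower Bounds}

The first construction below adapts the sparsity bounds
of~\cite{clarkson:2010,gaertner:2009} to the stopping condition of SMO.

\begin{theorem}\label{thm:lower}
Consider any sequence of feasible points that starts at $0$, changes at most
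two variables per iteration, and reaches $\psi\le\eps$ after $T$ iterations.
\begin{enumerate}
\item For all $C>0$, $A\ge1/2$ and $0<\eps\le1$ there is an instance with
 $2\le\sigma_1\le6$ and $A/2\le f^*\le A$ on which every such sequence has
 $T\ge\sigma_1f^*/(12\eps)$.
\item On every instance, $T\ge f^*/(4C)$ if $\eps\le1/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell/2$ examples of each class, with $\ell>\max\{4A,\,2A/C,\,A/\eps\}$,
and let $K=I+yy^T/(2A)$. Then $\sigma_1=2+2/A$. With $m=\|\alpha\|_1$ we have
\[
 f(\alpha)=m-\frac{m^2}{4A}-\frac12\|\alpha\|_2^2\le A,\qquad
 \frac{\partial f}{\partial\alpha_n}=y_n\Big(1-\frac m{2A}\Big)-\alpha_n .
\]
The feasible point $2Ay/\ell$ shows $f^*\ge A/2$. Suppose that $T<A/(2\eps)$.
An iteration raises at most one variable and lowers at most one, so the final
point has at most $T<\ell/2$ non-zero variables in each class. Choose zero
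variables $i$ and $j$ with $y_i=1$ and $y_j=-1$. From $l_{(i,j)}=2-m/A\le1$ we
get $m\ge A$. The positive variables sum to $m/2$, so one of them satisfies
$\alpha_n\ge A/(2T)>\eps$. But $l_{(i,n)}=\alpha_n$, a contradiction. Hence
$T\ge A/(2\eps)\ge\sigma_1f^*/(12\eps)$.

For the second claim, Lemma~\ref{lem:relative} gives
$\|\alpha\|_1\ge f(\alpha)\ge f^*/2$ at the final point. An iteration increases
$\|\alpha\|_1$ by at most $2C$.
\end{proof}

Thus~\eqref{eq:headline} is the best possible bound in terms of $\sigma$,
$f^*$, $C$ and $\eps$, up to a constant factor if $C\sigma\ge1$ and up to the
logarithm otherwise. Neither a different selection rule nor deeper planning can
improve it.

\section{Convergence without the Grid}\label{sec:indefinite}

We now drop the rounding from Algorithm~\ref{algo:grid} and allow any feasible
starting point. After a planning step we allow any selection of a pair with
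positive slope. By~\eqref{eq:double}, PA-SMO is the special case in which the
selection is arranged so that the check never fails.

We also allow any symmetric matrix $K$. As in LIBSVM~\cite{fan:2005}, a
curvature $Q_B\le0$ is replaced by a constant $q_0>0$ in~\eqref{eq:smo} and in
$\tilde g_B$. The inequality $g_B\ge\mu l_B/2$ remains valid. Admissibility
still refers to the true matrix $Q$, so~\eqref{eq:overshoot}
and~\eqref{eq:double} remain valid too. For positive semi-definite $K$ and
small $q_0$ this convention changes nothing, because the affected pairs have
slope $2$.

For indefinite kernels, the limit points of plain SMO are known to be KKT
points~\cite{chen:2006}. Linear convergence without concavity is known for a
different selection rule~\cite{tseng:2009}.

Let $q_-$ be the minimum of $q_0$ and all positive curvatures. Let $q_+$ be the
maximum of $q_0$ and all $|v_B^TKv_{B'}|$, and put $\theta=\sqrt{q_-/q_+}$.
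Both (W1) and (W2) select pairs with $l_B\ge\theta\psi(\alpha)$. The following
count of clipped steps is in the spirit of~\cite{lin:2001,list:2009}.

\begin{lemma}\label{lem:window}
Let every move start with a selection by (W1) or (W2). If $2\ell+1$ consecutive
moves start at points with $\psi\ge\gamma>0$, then together they gain at least
$\zeta\theta^2\gamma^2/(2q_+)$.
\end{lemma}

\begin{proof}
A move that consists of a free step gains at least $\theta^2\gamma^2/(2q_+)$.
If a move contains a planning step, then the ordinary step would have been free
by~\eqref{eq:overshoot}, so the move gains at least $\zeta$ times this amount.
We may therefore assume that all moves are single clipped steps. If their sizes
sum to at least $\theta\gamma/q_+$, the claim follows from
$g_B\ge\mu\theta\gamma/2$.

Otherwise every slope varies by less than $\theta\gamma$ during these moves. So
each selected pair has positive slope at all of their starting points. Suppose
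that $i$ is raised at one of these points, and let $G$ be the gradient there.
Then $G_n\le G_i$ for all $n\in\Iup$. Later an index can enter $\Iup$ only as
the second index of a selected pair $(i',j')$, and every such pair has
$G_{j'}<G_{i'}$. By induction, $G_n\le G_i$ continues to hold on $\Iup$. All
later pairs thus satisfy $G_{j'}<G_i$, so $i$ is not lowered again.

Consequently each variable arrives at each of its two bounds at most once. This
allows only $2\ell$ clipped steps, a contradiction.
\end{proof}

\begin{theorem}\label{thm:indefinite}
Let $K$ be any symmetric matrix, let the starting point be feasible, and let
$\eps=0$. Then PA-SMO either stops at a KKT point, or the whole sequence of its
iterates converges R-linearly to a KKT point. The same holds for
Algorithm~\ref{algo:grid} without rounding and with the unmodified rule (W1) or
(W2).
\end{theorem}

\begin{proof}
Consider an infinite run. Let $f_n$ and $\psi_n$ be the objective and the gap
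at the start of move $n$. The values $f_n$ increase to a limit $\bar f$. Put
$d_n=\bar f-f_n$. Since the set $V$ of Lemma~\ref{lem:error} is finite, for
large $n$ we have
\[
 d_n\le\operatorname{dist}(f_n,V)\le\kappa\psi_n^2,
\]
whether or not $\bar f\in V$. Lemma~\ref{lem:window} then gives
\[
 d_n-d_{n+2\ell+1}\ \ge\ \frac{\zeta\theta^2}{2q_+}\min_{n\le k\le n+2\ell}\psi_k^2
 \ \ge\ \frac{\zeta\theta^2}{2q_+\kappa}\,d_{n+2\ell+1}.
\]
Hence $d_n$ decays geometrically, and $\liminf\psi_n=0$.

An SMO step of size $\mu$ gains at least $\mu l_B/2\ge q_-\mu^2/2$. If it forms
move $n$ by itself, then $\mu^2=\Order(d_n)$. Suppose instead that move $n$
begins with a planning step on $B$. The ordinary step would have been free, so
$\zeta\tilde g_B\le d_n$ and $l_B^2=\Order(d_n)$. The denominator
in~\eqref{eq:overshoot} takes only finitely many positive values. Therefore the
squared size of the planning step and its loss are both $\Order(d_n)$. The
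second step gains at most $d_n$ plus this loss, so its squared size is
$\Order(d_n)$ as well.

The iterates thus converge R-linearly to a point $\bar\alpha\in\Feas$. Every
pair in $\B(\bar\alpha)$ is allowed at all nearby feasible points. Hence
$\psi(\bar\alpha)\le\liminf\psi_n=0$.
\end{proof}

For positive semi-definite $K$ the limit is a solution, so
Theorem~\ref{thm:indefinite} contains the convergence theorem
of~\cite{glasmachers:2013}.

\section{Conclusion}

Planning ahead can cycle if it is left unprotected, but the protection need not
touch the working set selection. Checking each plan restores convergence, even
for indefinite kernels. Rounding the step sizes in addition yields the optimal
bound~\eqref{eq:headline}. This worst-case bound is due to the grid; the check
ensures that long planned steps cannot spoil it.

Our explicit bounds assume exact arithmetic, the standard start $\alpha=0$ and
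a common box size $C$. For the pure rule (W2) they carry the factor
$\sqrt{\sigma_1/\sigma_2}$, which we can remove only by also comparing with the
maximal violating pair. We have not evaluated the method experimentally.

\begin{algorithm}[ht]
 \DontPrintSemicolon
 \KwIn{accuracy $\eps\ge0$, $\zeta=1-\eta^2\in(0,1)$, positive
  $\sigma\ge\sigma_1$, a selection rule}
 $\alpha\leftarrow0$, $\tau\leftarrow1$\;
 \While{$\psi(\alpha)>\eps$}{
  \lWhile{$\psi(\alpha)\le\tau$}{$\tau\leftarrow\tau/2$}
  compute $\delta$ from~\eqref{eq:delta}\;
  select $B$ at $\alpha$ and set $\beta\leftarrow S_\delta(\alpha,B)$\;
  \If{the last iteration was a free SMO step on $B'$, the
   plan~\eqref{eq:plan} is admissible, and $[\mu]_\delta>0$}{
   $\alpha'\leftarrow\alpha+[\mu]_\delta\,v_B$\;
   \lIf{$\psi(\alpha')\le\eps$}{\Return{$\alpha'$}}
   select $B''$ at $\alpha'$ and set
    $\alpha''\leftarrow S_\delta(\alpha',B'')$\;
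   \lIf{$f(\alpha'')-f(\alpha)\ge\zeta\,(f(\beta)-f(\alpha))$}
    {$\beta\leftarrow\alpha''$}
  }
  $\alpha\leftarrow\beta$, and update the gradient\;
 }
 \Return{$\alpha$}\;
 \caption{Planning-ahead SMO on a grid}
 \label{algo:grid}
\end{algorithm}

\end{document}
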